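# When Does Noncriticality Imply a Constrained Lipschitzian Error Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth unconstrained equations, a local Lipschitzian error bound holds exactly at the noncritical solutions. Fischer, Izmailov, and Jelitte extended this result to convex constraints, but their sufficient condition contains an extra assumption on a normal cone to the unknown solution set. We determine when first-order data make this assumption superfluous.

Fix a closed convex constraint set with nonempty interior, a point in it, and a Jacobian. Noncriticality implies the error bound for all $C^1$ mappings with this Jacobian if and only if one of two conditions holds. The first is Robinson's condition. The second requires that the linearized cone be a subspace or a ray and that, on each limit of tangent cones taken along it, the Jacobian be onto or vanish only on its span. In every other case we construct a counterexample.

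For mappings that are strictly semidifferentiable with respect to the solution set, a topological property replaces surjectivity. The resulting criterion is always sufficient. Apart from a vacuous case, it is also necessary if the constraint set is polyhedral, or if the zero set of the semiderivative is a subspace along which the semiderivative is constant.

**Keywords** Constrained equation · error bound · noncritical solution · strict semidifferentiability · stable value

**Mathematics Subject Classification** 49J52 · 49J53 · 90C31

## 1 Introduction

This article deals with the constrained equation

$$F(u)=0\quad\text{s.t.}\quad u\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $F$ is continuous with values in $\mathbb R^m$. Let $U$ be the solution set. The *error bound* holds at $u^*\in U$ if, for some $c>0$,

$$c\operatorname{dist}[u,U]\le\|F(u)\|\quad\text{for all }u\in\Omega\text{ near }u^*. \tag{2}$$

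We call $u^*$ *noncritical* if the regular tangent cone to $U$ equals the linearized cone:

$$\widehat T_U(u^*)=\{v\in T_\Omega(u^*)\mid F'(u^*;v)=0\}. \tag{3}$$

For $\Omega=\mathbb R^n$, Izmailov, Kurennoy, and Solodov [11] proved under a strict differentiability assumption that (2) and (3) are equivalent. Fischer, Izmailov, and Jelitte [4, Corollary 1] allowed convex constraints and strictly semidifferentiable mappings. They showed that (2) implies (3), and that (3) implies (2) provided

$$N_U(u^*;\Omega)\subset T_\Omega(u^*). \tag{4}$$

Here $N_U(u^*;\Omega)$ consists of the limits of $(u^k-\bar u^k)/t_k$, where $u^k\to u^*$ in $\Omega$, $t_k\downarrow0$, and $\bar u^k$ is a solution nearest to $u^k$. As noted in [4], [1, Example 1.1] shows that (4) cannot always be omitted. However, (4) involves the unknown set $U$, and it may fail even under Robinson's condition, which guarantees (2) for smooth $F$ [16].

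We therefore ask: *for which pairs $(\Omega,F'(u^*;\cdot))$ does (3) alone imply (2)?* For $C^1$ mappings, we give the complete answer for every closed convex $\Omega$ with nonempty interior. Unless Robinson's condition holds, the linearized cone must be a subspace or a ray, and an alternative must hold on each limiting tangent cone. Moreover, for surjective Jacobians nothing is gained by assuming that all nearby solutions are noncritical. In the nonsmooth case, the answer also depends on the topology of the semiderivative. There, our criterion is exact under either of the two hypotheses stated in the abstract.

Later work related to [4] derives error bounds from subtransversality and normal qualification conditions [12, 13], or from directional derivatives [9]. The results closest in form to ours are those of Gfrerer [6] and the radius theorems in [3, 8], which describe when metric subregularity survives *all* small perturbations in a given class. For (1), every $C^1$ mapping with a given Jacobian satisfies (2) only if Robinson's condition holds or the linearized cone is trivial (Remark 1). The perturbations used there may destroy (3). Our main difficulty is to destroy (2) while keeping the whole regular tangent cone, with no smoothness assumption on $\Omega$.

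For polyhedra, our condition resembles the condition of Luo and Tseng [14] for Hoffman constants to stay bounded under perturbations. Surjectivity on tangent cones is used for Hoffman constants in [15], and limits of cones along a direction are used in [7].

Section 2 collects the tools. Section 3.1 contains the counterexamples, Section 3.2 the positive result, and Section 3.3 the resulting criterion. Polyhedral constraints and the role of homotopy are discussed in Section 4. Section 5 treats semidefinite constraints.

We use the following notation and standing assumptions. The set $\Omega$ is closed and convex with nonempty interior, $u^*=0\in\Omega$, and $K:=T_\Omega(0)$. We fix a unit vector $e\in\operatorname{int}K$. Mappings $F$ need only be defined near $0$, and all descriptions of $U$ are local. The closed Euclidean unit ball is $\mathbb B$, the polar of a cone $T$ is $T^\circ$, and $\operatorname{ri}$ denotes the relative interior. A mapping is *zero-free* if it is continuous and vanishes nowhere.

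## 2 Preliminaries

We write $T_W$ for Bouligand's tangent cone and $\widehat T_W$ for Clarke's regular tangent cone. The two coincide for closed convex sets. For locally closed $W$, [18, Theorem 6.26] gives

$$\widehat T_W(u)=\liminf_{u'\to u,\ u'\in W}T_W(u'). \tag{5}$$

Limits of sets are taken in the Painlevé–Kuratowski sense. We use three facts about them [18, Theorem 4.18, Proposition 4.15, Corollary 11.35]:

- A sequence of closed convex sets containing $0$ has a convergent subsequence.
- A compact subset of the interior of the limit lies in the interiors of almost all sets of that subsequence.
- If closed convex cones converge, their polars converge to the polar of the limit.

Fix a continuous, positively homogeneous mapping $H:\mathbb R^n\to\mathbb R^m$. Let $\mathcal F(H)$ be the class of continuous $F$ with $F(0)=0$ and

$$F(\bar u+w)=H(w)+o(\|w\|)\quad\text{as }\bar u\to0\text{ in }U\text{ and }w\to0. \tag{6}$$

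By compactness of the unit sphere, (6) says that $F$ is strictly semidifferentiable at $0$ with respect to $U$ [4, Definition 3], with $F'(0;\cdot)=H$. This is the smoothness used in [4, Theorem 4]. In [4, Corollary 1] it is required only for directions in $K$. Our counterexamples apply to that larger class too, but our positive result uses (6). If $H$ is linear, $\mathcal F(H)$ contains all $C^1$ mappings with $F(0)=0$ and $F'(0)=H$.

Put

$$Z:=H^{-1}(0),\qquad L:=Z\cap K,\qquad S:=\operatorname{span}L,$$

$$N:=\{w\mid H(v+tw)=H(v)\ \text{ for all }v\in\mathbb R^n,\ t\in\mathbb R\},$$

and let $\Pi$ be the orthogonal projector onto $S$. The set $N$ is a subspace contained in $Z$. For linear $H$ we have $Z=N=\ker H$.

**Definition 1** The pair $(\Omega,H)$ is *conclusive* if every $F\in\mathcal F(H)$ with $\widehat T_U(0)=L$ satisfies (2) at $0$.

The next lemma develops an argument from the proof of [4, Lemma 11].

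**Lemma 1** *Let $F\in\mathcal F(H)$. If $u^k,\tilde u^k\in U$ tend to $0$, $t_k\downarrow0$, and $(u^k-\tilde u^k)/t_k\to w$, then $w\in N$. In particular, $T_U(0)\subset N\cap K\subset L$.*

*Proof* Apply (6) at $u^k$ and at $\tilde u^k$. For every $v$, the sequence $F(u^k+t_kv)/t_k$ converges both to $H(v)$ and to $H(v+w)$. Replacing $v$ by $v-w$ and using homogeneity gives $w\in N$. □

If $L\not\subset N$, then $0$ is critical for every $F\in\mathcal F(H)$, and the pair is vacuously conclusive. **From now on we assume $L\subset N$**, which is automatic if $Z=N$. Then $L=N\cap K=S\cap K$ is a closed convex cone.

We call $L$ *thin* if it is a linear subspace or a ray. Equivalently, $L\setminus\{0\}$ is open in $S$.

**Lemma 2** *Let $L$ be thin, $F\in\mathcal F(H)$, and $\widehat T_U(0)=L$. For every small $x\in L$ there is $\bar u\in U$ with $\Pi\bar u=x$ and $\|\bar u\|\le4\|x\|$.*

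*Proof* By Lemma 1, (5), and compactness, there is $\delta>0$ such that all $u\in U\cap\delta\mathbb B$ satisfy $\|u\|\le2\|\Pi u\|$ and $\operatorname{dist}[w,T_U(u)]\le\|w\|/2$ for all $w\in L$.

For $\|x\|<\delta/4$, let $\bar u$ minimize $\|x-\Pi u\|$ over $\{u\in U\cap\delta\mathbb B\mid x-\Pi u\in L\}$. This compact set contains $0$, so $\|\bar u\|\le4\|x\|<\delta$. Suppose $w:=x-\Pi\bar u\ne0$. Since $L\setminus\{0\}$ is open in $S$, the point $\bar u$ is then a local minimizer over $U$. Hence $w\in T_U(\bar u)^\circ$, contrary to the choice of $\delta$. □

The following substitute for surjectivity is the classical notion of a stable value [10, Chapter VI].

**Definition 2** The mapping $H$ is *stable* on a closed convex cone $T$ if it is not a uniform limit of zero-free mappings on $T\cap\mathbb B$. Otherwise it is *unstable* on $T$.

A linear mapping $A$ is stable on $T$ if and only if $AT=\mathbb R^m$. Indeed, if $AT\neq\mathbb R^m$, some $\lambda\ne0$ satisfies $\langle\lambda,Av\rangle\ge0$ on $T$, and $Av+\varepsilon\lambda$ is zero-free there. If $AT=\mathbb R^m$, then $A$ has a continuous right inverse from a small ball into $T\cap\mathbb B$, and Brouwer's theorem applies.

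Part a) of the next lemma is a standard extension argument; compare [5, 10].

**Lemma 3** *Let $T$ be a closed convex cone with nonempty interior.*

*a) $H$ is unstable on $T$ if and only if $H:Q\to\mathbb R^m\setminus\{0\}$ is null-homotopic for every compact $Q\subset T\setminus Z$.*

*b) If $H$ is stable on $T$, then it is stable on $\mathbb R^n$ and $Z\cap\operatorname{int}T\neq\emptyset$. If $H$ is stable on $\mathbb R^n$ and $N\cap\operatorname{int}T\ne\emptyset$, then it is stable on $T$.*

*c) Let $Z\neq N$. If $H$ is a uniform limit of zero-free mappings on each compact subset of $(\operatorname{int}T)\setminus N$, then $H$ is unstable on $T$.*

*Proof* a) Let $H$ be unstable. By homogeneity, assume $Q\subset\mathbb B$. A sufficiently close zero-free approximation on $T\cap\mathbb B$ is linearly homotopic to $H$ on $Q$. It is null-homotopic because $T\cap\mathbb B$ is convex.

Conversely, take $Q:=\{v\in T\cap\mathbb B\mid\|H(v)\|\ge\varepsilon\}$. By Borsuk's homotopy extension theorem, the null-homotopic mapping $H|_Q$ has a zero-free extension $G$ to $T\cap\mathbb B$. Outside $Q$, multiply $G$ by $\min\{1,\varepsilon/\|G\|\}$. The result is zero-free and within $2\varepsilon$ of $H$.

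b) Stability clearly passes to larger cones. If $Z\cap\operatorname{int}T=\emptyset$ and $w\in\operatorname{int}T$, then $H(\cdot+\varepsilon w)$ is zero-free on $T$. For the last assertion, choose $w\in N$ and $\delta>0$ with $w+\delta\mathbb B\subset T\cap\mathbb B$. Zero-free approximations $G$ on $T\cap\mathbb B$ would yield zero-free approximations $G(w+\delta\,\cdot)/\delta$ on $\mathbb B$.

c) If $N\cap\operatorname{int}T=\emptyset$, apply the hypothesis to $(T\cap\mathbb B)+\varepsilon w$ with $w\in\operatorname{int}T$, and let $\varepsilon\downarrow0$.

Otherwise, translation along $N$ extends the hypothesis to all compact subsets of $\mathbb R^n\setminus N$. Take $z\in Z\setminus N$ and a compact set $Q\subset T\setminus Z$. The union of the segments $[q,-z]$, $q\in Q$, is compact and contractible. It misses $N$ because $N+\mathbb R_+z\subset Z$. A close zero-free approximation on this union shows that $H|_Q$ is null-homotopic, and a) applies. □

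**Definition 3** Let $\mathcal T$ be the family of all limits of convergent sequences $T_\Omega(u^k)$, where

$$u^k\in\Omega\setminus\{0\},\qquad u^k\to0,\qquad\operatorname{dist}[u^k,L]=o(\|u^k\|). \tag{7}$$

By (5), each $T\in\mathcal T$ contains $K$. If $L$ is thin, $T$ also contains $S$; for a ray this follows from $-u^k\in T_\Omega(u^k)$.

## 3 Main Results

The following conditions involve only $\Omega$ and $H$.

**Condition 1** $H$ is stable on $K$.

**Condition 2** $L$ is thin and, for each $T\in\mathcal T$, either $H$ is stable on $T$ or $Z\cap T=S$.

For linear $H$, Condition 1 is Robinson's condition $HK=\mathbb R^m$. Condition 2 holds if $L=\{0\}$, since then $\mathcal T=\emptyset$. It also holds if $K=\mathbb R^n$, since then $Z=L=N$.

### 3.1 Necessary Conditions

**Theorem 1** *Suppose that $\Omega$ is polyhedral or that $Z=N$. If Conditions 1 and 2 both fail, there is $F\in\mathcal F(H)$ for which $0$ is noncritical but (2) is violated.*

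*If $H$ is linear, $F$ can be chosen $C^1$. If $H$ is linear and surjective, $F$ can in addition be chosen to satisfy Robinson's condition at all nonzero solutions near $0$.*

Under these hypotheses, $L\ne\{0\}$ and $K\ne\mathbb R^n$. The failure of Condition 2 provides the following objects.

- **If $L$ is not thin**, its relative boundary contains a unit vector $\bar x$. Choose a unit vector $a\in S$ with $\langle a,\bar x\rangle=0$ and $\langle a,\cdot\rangle>0$ on $\operatorname{ri}L$. The closed convex set
$$L':=\{x\in L\mid\langle a,x\rangle\ge\|x\|^2\}$$
has tangent cone $L$ at $0$, but contains no point $t\bar x$ with $t>0$.
- **If $L$ is thin**, $H$ is unstable on some $T\in\mathcal T$ with $Z\cap T\ne S$. Both $Z$ and $T$ are invariant under translation by $S$, so there is a unit vector $v\in Z\cap T\cap S^\perp$.

We repeatedly use two elementary facts. First, $H(w+o(\|w\|))=H(w)+o(\|w\|)$. Second, a local $C^1$ diffeomorphism $\Phi$ with $\Phi(0)=0$ and $\Phi'(0)=I$ preserves regular tangent cones at $0$.

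*Proof of Theorem 1 for polyhedral $\Omega$ and $Z\ne N$* We may assume $\Omega=K$. For any $\Omega$, we have

$$Z\cap\operatorname{int}K\ne\emptyset\quad\Longrightarrow\quad Z=N. \tag{8}$$

Indeed, $w\in Z\cap\operatorname{int}K$ belongs to $N$, so each $z\in Z$ satisfies $z+tw\in L\subset N$ for large $t$. In the present case, therefore, $Z\cap\operatorname{int}K=\emptyset$.

If $L$ is not thin, put $F(u):=H(u+\operatorname{dist}[u,L']^2e)$. Then $U=L'\subset N$, so (6) and (3) hold. But $F(t\bar x)=\operatorname{dist}[t\bar x,U]^2H(e)$, which rules out (2).

Now let $L$ be thin. Infinitely many of the points $u^k$ defining $T$ lie in the relative interior of one face $\Gamma$ of $K$. Hence $T=K+\operatorname{span}\Gamma$ and $L\subset\Gamma$. Take $y_0\in\operatorname{ri}\Gamma$ and put $y:=y_0-\Pi y_0\in\operatorname{span}\Gamma$. If $x\in L\setminus\{0\}$ and $\beta/\|x\|>0$ is small, then

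$$x+\beta y=(x-\beta\Pi y_0)+\beta y_0\in\operatorname{ri}\Gamma. \tag{9}$$

The cone $K+S$ is closed and $Z\cap(K+S)=S$. Thus $\|H(u)\|\ge\gamma\operatorname{dist}[u,S]$ on $K$ for some $\gamma>0$.

Restrict zero-free approximations of $H$ on $T\cap\mathbb B$ to the unit vectors of $T\cap S^\perp$. Extend their differences from $H$ to $S^\perp$ by Tietze's theorem and homogeneity, and then constantly along $S$. This gives continuous, positively homogeneous mappings $D_j$, $j\ge1$, such that

$$\|D_j(u)\|\le\frac{\gamma}{2j}\operatorname{dist}[u,S],\qquad H+D_j\text{ has no zero in }T\setminus S.$$

Choose continuous functions $\chi_j:S\to[0,1]$ supported in $\{2^{-j-1}<\|x\|<2^{-j}\}$, and a $C^1$ function $b:S\to\mathbb R_+$ with $b(0)=0$ and $b'(0)=0$. Arrange that $b$ is positive at arbitrarily small points of $L$, and that $b(x)>0$ only where some $\chi_j(x)=1$. Define

$$\omega(u):=u-b(\Pi u)y,\qquad F(u):=H(\omega(u))+\sum_j\chi_j(\Pi u)D_j(\omega(u)).$$

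This mapping is continuous. For $u\in K$, we have $F(u)=0$ if and only if $\omega(u)\in S$. If $b(\Pi u)>0$, this follows from $\omega(u)\in T$; otherwise it follows from the choice of $\gamma$. By (9) and $K\cap S=L$,

$$U=\{x+b(x)y\mid x\in L\}$$

near $0$. Hence $\widehat T_U(0)=L$. For $\bar u\in U$ we have $\omega(\bar u+w)=\Pi\bar u+w+o(\|w\|)$, and only large indices $j$ contribute near $0$. This gives (6).

Finally, let $\bar u=x+b(x)y\in U$ be small, with $b(x)>0$ and $\chi_j(x)=1$. By (9), $\bar u+tv\in K$ for small $t>0$. Moreover, $\operatorname{dist}[\bar u+tv,U]\ge t/2$, while $\|F(\bar u+tv)\|\le\gamma t/(2j)$. Since $j$ can be arbitrarily large, (2) fails. □

For general convex sets we need some preparation. The function

$$\rho(u):=\inf\{t\mid u+te\in\Omega\}$$

is finite, convex, and Lipschitz continuous near $0$, with $\rho(0)=0$ and $\rho(u+te)=\rho(u)-t$. Near $0$, the sets $\Omega$ and $\operatorname{int}\Omega$ are given by $\rho\le0$ and $\rho<0$, and $\operatorname{dist}[u,\Omega]\le\max\{\rho(u),0\}$. We have $\rho'(0;\cdot)\le0$ on $K$, and $\rho'(\cdot\,;\cdot)$ is upper semicontinuous [17, Corollary 24.5.1]. Therefore

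$$\varepsilon(r):=\sup\{\rho'(q;w)\mid\|q\|\le r,\ w\in L\cap\mathbb B\}\to0\quad\text{as }r\downarrow0. \tag{10}$$

In particular, $\rho(q+w)\le\rho(q)+\varepsilon(\|q\|+\|w\|)\|w\|$ for small $q$ and small $w\in L$.

Given a nondecreasing function $\eta\ge0$ with $\eta(r)\to0$, there is a positive nondecreasing $C^1$ function $\sigma$ on an interval $(0,r_0)$ with

$$\sigma(r)\to0,\qquad\eta(r)=o(\sigma(r)^2),\qquad r\sigma'(r)=o(\sigma(r))\qquad\text{as }r\downarrow0. \tag{11}$$

To obtain it, choose $s_j\downarrow0$ with $\eta(s_j)\le4^{-j}/j$ and $s_j/s_{j+1}\to\infty$. Set $\sigma(s_j):=2^{-j}$, and interpolate $\log\sigma$ smoothly and monotonically in $\log r$, with slopes tending to $0$. Note that (11) implies $\sigma(r/2)/\sigma(r)\to1$.

**Lemma 4** *Let $Z=N$. Let $h:N\to\mathbb R^n$ and $\varphi:N\to\mathbb R$ be $C^1$ near $0$ and vanish at $0$ together with their derivatives. Put*

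$$g(p):=\rho(p+h(p))-\varphi(p),\qquad V:=\{p\in N\mid g(p)\le0\}.$$

*Suppose that $L\subset\widehat T_V(0)$, and that $g(p^k)=o(\operatorname{dist}[p^k,V])$ for some $p^k\to0$ in $N\setminus V$. Then some $F\in\mathcal F(H)$ satisfies (3) but not (2), and $F$ is $C^1$ if $H$ is linear.*

*If $H$ is linear and surjective, and $g$ has a negative directional derivative at each of its small nonzero zeros, then $F$ satisfies Robinson's condition at all small nonzero solutions.*

*Proof* For $p\in N$ and $q\in N^\perp$, put $\Phi(p+q):=p+q+h(p)+\varphi(p)e$, and let $F:=H\circ\Phi^{-1}$. Then $g=\rho\circ\Phi$ on $N$, and $U=\Phi(V)$. Since $\Phi^{-1}(\bar u+w)=\Phi^{-1}(\bar u)+w+o(\|w\|)$, property (6) holds. Lemma 1 then gives (3).

Let $u^k$ be the projection of $\Phi(p^k)$ onto $\Omega$. Then $\|u^k-\Phi(p^k)\|\le g(p^k)$, and so $\|F(u^k)\|=O(g(p^k))=o(\operatorname{dist}[u^k,U])$.

Under the last hypotheses, consider a small solution $u=\Phi(p)\ne0$. The Jacobian $F'(u)$ is surjective, and its kernel $\Phi'(p)N$ meets $\operatorname{int}T_\Omega(u)$. Hence $F'(u)T_\Omega(u)=\mathbb R^m$. □

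*Proof of Theorem 1 for $Z=N$* We distinguish three cases.

**Case A: $H$ is unstable on $\mathbb R^n$.** By Lemma 3 a), $H$ is null-homotopic on the unit sphere of $N^\perp$. Extending it over a hemisphere, and then homogeneously, gives a continuous, positively homogeneous mapping $\widetilde H:N^\perp\times\mathbb R_+\to\mathbb R^m$. It vanishes only at the origin and satisfies $\widetilde H(\cdot,0)=H$. If $H$ is linear, it is not surjective, and we take $\widetilde H(q,s):=Hq+s\lambda$ with $\lambda\notin\operatorname{im}H$.

Choose $\sigma$ by (11) with $\eta=\varepsilon$, and put $\Phi(p):=p+\sigma(\|p\|)\|p\|e$. By (10), $\Phi$ maps small nonzero points of $L$ into $\operatorname{int}\Omega$. Let $V:=L$ if $L$ is thin, and $V:=L'$ otherwise. With $P$ the orthogonal projector onto $N^\perp$, define

$$F(\Phi(p)):=\widetilde H\big(Pp,\operatorname{dist}[p,V]^2\big).$$

Then $U=\Phi(V)$, and (6) and (3) hold. If $H$ is linear, $F$ is $C^1$ because $V$ is convex.

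There are arbitrarily small $p\in N\setminus V$ with $\Phi(p)\in\Omega$. If $L$ is not thin, take $p=t\bar x$. Otherwise take $p=x+tv$ with small $x\in L\setminus\{0\}$ and sufficiently small $t>0$. At these points $\|F(\Phi(p))\|=O(\operatorname{dist}[p,V]^2)$, so (2) fails.

In the remaining cases $H$ is stable on $\mathbb R^n$. Since Condition 1 fails, Lemma 3 b) gives $N\cap\operatorname{int}K=\emptyset$. Thus

$$\rho\ge0\quad\text{on }N\text{ near }0. \tag{12}$$

We verify the hypotheses of Lemma 4, including the one on directional derivatives.

**Case B: $L$ is not thin.** Choose $\sigma$ by (11) with $\eta=\varepsilon$. With $r:=\|p\|$, put $h:=0$ and

$$\varphi(p):=\sigma(r)\big(\langle a,p\rangle-\sigma(r)r\big).$$

Then $\nabla\varphi(p)=\sigma(r)(a+o(1))$. For fixed $w\in\operatorname{ri}L$ and all small $p\neq0$,

$$g'(p;w)\le\varepsilon(r)\|w\|-\sigma(r)\big(\langle a,w\rangle+o(1)\big)<0.$$

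Thus $g$ decreases along $w$ near $0$, which gives $w\in\widehat T_V(0)$. By closedness, $L\subset\widehat T_V(0)$.

By (12), every $p\in V$ satisfies $\langle a,p\rangle\ge\sigma(r)r$. If also $\|p-t\bar x\|\le t/2$, then

$$\|p-t\bar x\|\ge\langle a,p\rangle\ge\sigma(t/2)t/2.$$

Hence $\operatorname{dist}[t\bar x,V]\ge\sigma(t)t/4$ for small $t$. On the other hand, $g(t\bar x)\le(\varepsilon(t)+\sigma(t)^2)t=o(\sigma(t)t)$.

**Case C: $L$ is thin.** Let $T=\lim T_\Omega(u^k)$ with $(u^k)$ as in (7). We construct a solution set that runs through a narrow tube passing by the points $u^k$.

*Step 1: the points $u^k$.* Lemma 3 b) gives $N\cap\operatorname{int}T=\emptyset$. So there is a unit vector $\nu\in N^\perp\cap T^\circ$, and $\langle\nu,e\rangle<0$. Choose $\nu^k\in T_\Omega(u^k)^\circ$ with $\nu^k\to\nu$. For large $k$, the point $u^k$ lies on the boundary of $\Omega$, so $\rho(u^k)=0$. From $u+\rho(u)e\in\Omega$ we obtain

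$$\rho(u)\ge\langle\xi^k,u-u^k\rangle,\qquad\text{where }\ \xi^k:=\frac{\nu^k}{|\langle\nu^k,e\rangle|}\to\xi\in N^\perp. \tag{13}$$

Since $v\in T$, there are $v^k\to v$ and $0<\tau_k=o(\|u^k\|)$ with $u^k+\tau_kv^k\in\Omega$. Therefore

$$\rho(u^k+\tau_kv)\le o(\tau_k). \tag{14}$$

Put $x^k:=\Pi u^k$, $r_k:=\|x^k\|$, and $y^k:=u^k-x^k=o(r_k)$. After passing to a subsequence, $x^k\in L\setminus\{0\}$ and $r_{k+1}\le r_k/4$. The balls $B_k:=\{x\in S\mid\|x-x^k\|\le r_k/2\}$ are then disjoint.

*Step 2: the axis of the tube.* Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $x\in S$, put $\chi_k(x):=\chi(\|x-x^k\|/r_k)$ and

$$h(x):=\sum_k\chi_k(x)y^k,\qquad d(x):=\|x\|+\sum_k\chi_k(x)\Big(\sqrt{\|x-x^k\|^2+\tau_k^2}-\|x\|\Big).$$

The mapping $h$ is $C^1$, with $h(0)=0$, $h'(0)=0$, and $x^k+h(x^k)=u^k$. On $S\setminus\{0\}$, the function $d$ is positive and smooth with bounded gradient, and $d(x)=O(\|x\|)$. Moreover, $d(x^k)=\tau_k$ and $d(x)\ge\|x-x^k\|$ on $B_k$.

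Write $p\in N$ as $p=x+z$ with $x=\Pi p$, and set $h(p):=h(x)$. We claim that there is a nondecreasing $\eta$ with $\eta(r)\to0$ such that, for small $p$,

$$\rho(p+h(x))\ge-\eta(\|x\|)\big(d(x)+\|z\|\big), \tag{15}$$

$$\rho(x+h(x))\le\eta(\|x\|)\,d(x)\qquad\text{if }x\in L, \tag{16}$$

$$\rho'\big(p+h(x);\,w+h'(x)w\big)\le\eta(\|p\|)\qquad\text{if }w\in L\cap\mathbb B. \tag{17}$$

Estimate (17) follows from (10) and the Lipschitz continuity of $\rho$. If $x$ lies in no $B_k$, then (15) and (16) follow from (12) and (10). On $B_k$ we have, uniformly as $k\to\infty$,

$$x+h(x)=u^k+(x-x^k)+o(\|x-x^k\|).$$

Hence (13) gives (15). If $x-x^k\in L$, then (10) gives (16). Otherwise $L$ is a ray and $x-x^k=-sx^k$ with $0<s\le1/2$. In this case

$$u^k+(x-x^k)=(1-s)u^k+sy^k,$$

where $(1-s)u^k\in\Omega$ and $sy^k=o(\|x-x^k\|)$. So (16) holds again.

*Step 3: the tube.* Choose $\sigma$ by (11) for this $\eta$, and define

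$$b(x):=\sigma(\|x\|)d(x),\qquad\psi(p):=2b(x)-\sqrt{b(x)^2+\|z\|^2},\qquad\varphi(p):=\sigma(\|p\|)\psi(p),$$

all with value $0$ at the origin. The function $b$ is $C^1$ with $b'(0)=0$. The function $\psi$ is $C^1$ away from $0$, with bounded gradient and $\psi(p)=O(\|p\|)$. Thus $\varphi$ is $C^1$ with $\varphi'(0)=0$. Below we abbreviate $\sigma=\sigma(\|p\|)$ and $b=b(x)$.

For small $p\in V\setminus\{0\}$, (15) and (11) give $\sigma\psi(p)\ge-o(\sigma)(b+\|z\|)$. Since $\psi(p)\le2b-\|z\|$, it follows that

$$\|z\|\le3b(x). \tag{18}$$

In particular, $x\ne0$. The point $p+h(x)+\varphi(p)e=x+o(\|x\|)$ lies in $K$. As $L=K\cap S$ is thin, this forces $x\in L$.

Conversely, (16) gives $g(x)\le(\eta(\|x\|)-\sigma(\|x\|)^2)d(x)<0$ for small $x\in L\setminus\{0\}$. Hence $L\subset T_V(0)$.

*Step 4: noncriticality.* Fix a unit vector $w\in L$ and $\kappa\in(0,1)$. Let $p\ne0$ be small with $g(p)=0$, and put

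$$w_p:=w-\kappa z/b,\qquad q:=p+h(x).$$

By (18), $\|w_p-w\|\le3\kappa$. Convexity, (16), and $\rho(q)=\sigma\psi(p)$ yield

$$\rho'(q;-z)\le\rho(q-z)-\rho(q)\le o(\sigma)b-\sigma\psi(p).$$

By (11) and $\nabla_x\psi(p)\to0$,

$$\varphi'(p)w_p=o(\sigma)-\frac{\kappa\sigma}{b}\langle\nabla_z\psi(p),z\rangle.$$

Furthermore,

$$\psi(p)-\langle\nabla_z\psi(p),z\rangle=2b-\frac{b^2}{\sqrt{b^2+\|z\|^2}}\ge b.$$

Combining these relations with (17) and the sublinearity of $\rho'(q;\cdot)$, we get

$$g'(p;w_p)\le o(\sigma)-\frac{\kappa\sigma}{b}\big(\psi(p)-\langle\nabla_z\psi(p),z\rangle\big)\le o(\sigma)-\kappa\sigma<0.$$

So $w_p\in T_V(p)$. At points with $g(p)<0$ we have $T_V(p)=N$. Therefore $\operatorname{dist}[w,T_V(p)]\le3\kappa$ for all small $p\in V$. Since $\kappa$ is arbitrary, (5) gives $L\subset\widehat T_V(0)$.

*Step 5: failure of the error bound.* Let $p^k:=x^k+\tau_kv$. By (14) and $\psi(p^k)\ge-\tau_k$, we have $g(p^k)\le o(\tau_k)$. Any $p=x+z\in N$ with $\|p-p^k\|\le\tau_k/2$ satisfies $\|z\|\ge\tau_k/2$ and

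$$b(x)\le b(x^k)+o(\tau_k)=o(\tau_k).$$

By (18), such a point is not in $V$ when $k$ is large. Thus $\operatorname{dist}[p^k,V]\ge\tau_k/2$, and Lemma 4 applies.

A surjective linear $H$ falls under Case B or C, which proves the last assertion of the theorem. □

### 3.2 Sufficient Conditions

**Theorem 2** *If Condition 1 or Condition 2 holds, then $(\Omega,H)$ is conclusive.*

*Proof* Suppose that $F\in\mathcal F(H)$ satisfies (3) but not (2). Then there is a sequence $u^k\to0$ in $\Omega\setminus U$ with

$$\|F(u^k)\|=o(t_k),\qquad t_k:=\operatorname{dist}[u^k,U].$$

Call any such sequence *bad*. By (6), whenever $\tilde u^k\to0$ in $U$,

$$\text{all accumulation points of }\ \frac{u^k-\tilde u^k}{\|u^k-\tilde u^k\|}\ \text{ lie in }Z. \tag{19}$$

Taking $\tilde u^k=0$ shows that bad sequences satisfy (7).

*Step 1. If $Z=N$ and $H$ is stable on $\mathbb R^n$, there is a bad sequence $(\hat u^k)$ with $T_\Omega(\hat u^k)\to T\in\mathcal T$ and $N\cap\operatorname{int}T=\emptyset$.*

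Apply (19) and (6) at solutions nearest to $u^k$. Since $Z=N$, the mappings $F_k(w):=F(u^k+t_kw)/t_k$ converge to $H$ uniformly on $\mathbb B$. Along a subsequence, $X_k:=(\Omega-u^k)/t_k$ converges to a closed convex set $X\supset\widehat T_\Omega(0)=K$. By the definition of $t_k$, $F_k$ has no zero in $X_k\cap\operatorname{int}\mathbb B$.

Suppose that $N$ meets $\operatorname{int}X$. Since $0\in X$, there are $w\in N$ and $\delta>0$ with $w+\delta\mathbb B\subset\operatorname{int}(X\cap\mathbb B)$. For large $k$, the mappings $F_k(w+\delta\,\cdot)/\delta$ are then zero-free on $\mathbb B$. They converge to $H$, contrary to stability.

Hence there is a unit vector $\nu\in N^\perp$ with $\langle\nu,\cdot\rangle\le0$ on $X$. Let $w^k$ be the projection of $\nu$ onto $X_k$. Since $0\in X_k$, we have $\|w^k\|^2\le2\langle\nu,w^k\rangle$. All accumulation points of $(w^k)$ lie in $X$, so $w^k\to0$. Consequently, $\hat u^k:=u^k+t_kw^k$ is bad, and $\nu-w^k\in T_\Omega(\hat u^k)^\circ$. Along a subsequence, $T_\Omega(\hat u^k)\to T$ with $\nu\in T^\circ$. This proves the claim.

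*Step 2. Condition 1 cannot hold.* Otherwise Lemma 3 b) and (8) show that $H$ is stable on $\mathbb R^n$, that $Z=N$, and that $N\cap\operatorname{int}K\ne\emptyset$. This contradicts Step 1, because $K\subset T$.

*Step 3. Condition 2 cannot hold.* Suppose it does. For any bad sequence, $\Pi u^k\in L\setminus\{0\}$ for large $k$. Lemma 2 provides nonzero solutions $\tilde u^k\to0$ with $\Pi\tilde u^k=\Pi u^k$. By (19), along a subsequence,

$$\frac{u^k-\tilde u^k}{\|u^k-\tilde u^k\|}\to v\in Z\cap S^\perp,\qquad\|v\|=1.$$

If $Z=N$ and $H$ is stable on $\mathbb R^n$, use the bad sequence from Step 1. Then $-v\in(Z\cap T)\setminus S$, while $H$ is unstable on $T$ by Lemma 3 b). This contradicts Condition 2.

Otherwise, pass to a subsequence with $T_\Omega(\tilde u^k)\to T$. Then $T\in\mathcal T$ by Lemma 1, and $v\in(Z\cap T)\setminus S$. It suffices to show that $H$ is unstable on $T$. This is clear if $H$ is unstable on $\mathbb R^n$, so let $Z\ne N$.

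Take a compact set $Q\subset(\operatorname{int}T)\setminus N$. For large $k$ we have $Q\subset\operatorname{int}T_\Omega(\tilde u^k)$, so there are $s_k\downarrow0$ with $\tilde u^k+s_kQ\subset\Omega$. The mappings $F(\tilde u^k+s_k\,\cdot)/s_k$ converge to $H$ uniformly on $Q$. By Lemma 1, they have no zeros on $Q$ for large $k$. Lemma 3 c) completes the proof. □

### 3.3 A Criterion

Theorems 1 and 2 combine as follows.

**Theorem 3** *Let $L\subset N$, and suppose that $\Omega$ is polyhedral or that $Z=N$. Then $(\Omega,H)$ is conclusive if and only if Condition 1 or Condition 2 holds.*

**Corollary 1** *Let $\Omega\ni0$ be any closed convex set with nonempty interior, let $A\in\mathbb R^{m\times n}$, and let $L=\ker A\cap K$. The following statements are equivalent:*

*a) For every $C^1$ mapping $F$ with $F(0)=0$ and $F'(0)=A$, noncriticality of $0$ implies (2).*

*b) Either $AK=\mathbb R^m$, or $L$ is a subspace or a ray and each $T\in\mathcal T$ satisfies*

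$$AT=\mathbb R^m\quad\text{or}\quad\ker A\cap T=\operatorname{span}L.$$

*If $A$ is surjective, they are also equivalent to:*

*c) For every such $F$, noncriticality of all solutions near $0$ implies (2).*

*Proof* Theorems 1 and 2 give the equivalence of a) and b), and a) implies c). If $A$ is surjective and b) fails, the mapping from Theorem 1 satisfies Robinson's condition at all small nonzero solutions. These solutions are noncritical by [16, Theorem 1] and [4, Corollary 1]. Hence c) fails. □

Thus b) is the weakest assumption on $\Omega$ and the Jacobian that can replace (4).

**Remark 1** If noncriticality is not assumed, the answer is simpler. Let $L\ne\{0\}$, and let $\lambda\ne0$ satisfy $\langle\lambda,Av\rangle\ge0$ on $K$. Then $F(u):=Au+\|u\|^2\lambda$ has $U=\{0\}$ and violates (2) along $L$. So the second alternative in b), with $L\neq\{0\}$, describes exactly what noncriticality contributes.

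The hypothesis on $\Omega$ or $Z$ in Theorem 3 cannot simply be deleted.

**Example 1** Let $K:=\{u\in\mathbb R^4\mid u_2\ge0,\ u_4\ge|u_3|\}$ and $H(u):=2u_4-|u_3|$. For a closed ball $D\subset\operatorname{int}K$, put

$$\Omega:=\{w+sq\mid w\in K,\ \|w\|^2\le s\le1,\ q\in D\}.$$

This set is compact and convex, with $T_\Omega(0)=K$. Here $N=\{u_3=u_4=0\}\ne Z$, the cone $L$ is a half-plane, and $Z\cap\operatorname{int}K=\emptyset$. So both conditions fail.

Every nonzero point of $\Omega$ lies in a ball contained in $\Omega$. Thus each $T\in\mathcal T$ contains a half-space, and hence one of $\pm(0,0,1,0)$. It also contains $(0,0,0,1)$. So $H$ changes sign on $T$ and is stable there. By the last paragraph of the proof of Theorem 2, no $F\in\mathcal F(H)$ has nonzero solutions tending to $0$. Therefore (3) never holds, and the pair is vacuously conclusive.

## 4 Discussion and Special Cases

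Let first $\Omega$ be polyhedral and $H=A$ be linear. Put

$$\Lambda:=\{\lambda\ne0\mid\langle\lambda,Av\rangle\ge0\ \ \forall v\in K\},\qquad\Gamma_\lambda:=\{v\in K\mid\langle\lambda,Av\rangle=0\}.$$

**Corollary 2** *For polyhedral $\Omega$, the pair $(\Omega,A)$ is conclusive if and only if $\Lambda=\emptyset$, or $L=\{0\}$, or $L$ is thin and*

$$\ker A\cap\operatorname{span}\Gamma_\lambda=S\quad\text{for all }\lambda\in\Lambda. \tag{20}$$

*Proof* Condition 1 means $\Lambda=\emptyset$. For thin $L\ne\{0\}$, the argument leading to (9) shows that $\mathcal T$ consists of the cones $T=K+\operatorname{span}\Gamma$, where $\Gamma\supset L$ is a face of $K$. We have $AT\ne\mathbb R^m$ exactly when $\Gamma\subset\Gamma_\lambda$ for some $\lambda\in\Lambda$. So it suffices to test $\Gamma=\Gamma_\lambda$, and in that case $\ker A\cap T=\ker A\cap\operatorname{span}\Gamma_\lambda$. □

If $A$ is surjective, neither more smoothness nor a smaller exponent in (2) restores the implication.

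**Proposition 1** *Let $\Omega$ be polyhedral, $A$ be surjective, and $(\Omega,A)$ not be conclusive. For each $\theta>0$ there is a polynomial mapping $F$ with $F(0)=0$ and $F'(0)=A$ such that $0$ is noncritical, but no estimate $c\operatorname{dist}[u,U]\le\|F(u)\|^\theta$ with $c>0$ holds on $\Omega$ near $0$.*

*Proof* Assume $\Omega=K$, and choose an odd $j\ge3$ with $j\theta>1$.

Suppose that $L$ is not thin. With $a$ and $\bar x$ from Section 3.1, put

$$s(u):=\langle a,u\rangle-\|u\|^2,\qquad\Psi(u):=u-s(u)^je,\qquad F:=A\Psi.$$

Any $\lambda\in\Lambda$ satisfies $\langle\lambda,Ae\rangle>0$, so $s\ge0$ on $U$. For $w\in\operatorname{ri}L$ and small $u\in U$, the curve $u(t):=\Psi^{-1}(\Psi(u)+tw)$ has velocity $w+o(1)$. Thus $s$ increases along it, and for small $t\ge0$,

$$u(t)=u+tw+\big(s(u(t))^j-s(u)^j\big)e\in K.$$

The curve therefore stays in $U$, which proves (3). But $\|F(t\bar x)\|=O(t^{2j})$, while $s(t\bar x)=-t^2$ gives $\operatorname{dist}[t\bar x,U]\ge t^2/2$.

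If $L$ is thin, take $\lambda$ violating (20). Choose $y$ and $v$ as in Section 3.1 for $\Gamma=\Gamma_\lambda$, and put

$$\omega(u):=u-\|\Pi u\|^2y,\qquad F(u):=A\omega(u)+\|\omega(u)-\Pi u\|^{2j}\lambda.$$

Taking the inner product with $\lambda$ shows that $U=\{x+\|x\|^2y\mid x\in L\}$ near $0$, so (3) holds. For small $\bar u\in U\setminus\{0\}$ and small $t>0$, we have $\bar u+tv\in K$, $\operatorname{dist}[\bar u+tv,U]\ge t/2$, and $F(\bar u+tv)=t^{2j}\lambda$. □

**Example 2** Let $\Omega=\mathbb R\times\mathbb R^2_+$ and $A=(0,1,1)$. Then $\Gamma_\lambda=L$ is the first coordinate axis, and the pair is conclusive although Robinson's condition fails. This covers $F(u)=u_2+u_3-u_1^2$, for which $0$ is noncritical. Here (4) fails, since projecting $(t,0,0)$ onto $U$ produces a vector $v\in N_U(0;\Omega)$ with $v_2+v_3<0$.

In contrast, let $\Omega=\mathbb R^3_+$ and $F(u)=u_3+\max\{u_1^2-u_2,0\}^2$. Then $L$ is a quadrant, and $U=\{u_1\ge0,\ u_2\ge u_1^2,\ u_3=0\}$ satisfies (3). The error bound fails along $(t,0,0)$, so (4) must fail too. Thus, contrary to a remark after [4, Theorem 3], (4) need not hold when $U$ lies in the boundary of an orthant.

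We next return to nonsmooth mappings.

**Corollary 3** *Let $Z=N$, and regard $H$ as a mapping from the unit sphere of $N^\perp$ to $\mathbb R^m\setminus\{0\}$.*

*a) If this mapping is null-homotopic or $N=\mathbb R^n$, then $(\Omega,H)$ is conclusive if and only if $L=\{0\}$, or $L$ is thin and $N=S$.*

*b) Otherwise, $(\Omega,H)$ is conclusive if and only if $(\Omega,A)$ is, where $A$ is any surjective linear mapping with kernel $N$.*

*Proof* The set $\mathbb R^n\setminus N$ deformation retracts onto the sphere. In a), Lemma 3 a) shows that $H$ is unstable on $K$ and on every $T\in\mathcal T$. Moreover, $\mathbb R^n\in\mathcal T$ if $L\ne\{0\}$, since (7) can be satisfied with interior points. In b), Lemma 3 shows that $H$ and $A$ are both stable on such a cone $T$ exactly when $N\cap\operatorname{int}T\ne\emptyset$. Now apply Theorem 3. □

**Example 3** Let $\Omega=\mathbb R^5_+$, and let $N$ be spanned by $(1,\dots,1)$. Identify $N^\perp$ isometrically with $\mathbb C^2$, and let $\zeta=(\zeta_1,\zeta_2)$ be the projection of $u$ onto $N^\perp$. Define mappings into $\mathbb C\times\mathbb R\cong\mathbb R^3$ by

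$$H_1(u):=\frac{\big(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2\big)}{\|\zeta\|},\qquad H_2(u):=(0,\|\zeta\|),$$

with $H_1=0$ on $N$. On the sphere, $H_1$ is the Hopf map, which is not null-homotopic, and $H_2$ is constant. Hence $(\Omega,H_1)$ is conclusive and $(\Omega,H_2)$ is not, although $\|H_1\|=\|H_2\|$ everywhere. Conclusiveness therefore cannot be read off from the semiderivative of the residual $\|F\|$, in terms of which the constrained results of [4] are stated.

## 5 Application to Semidefinite Constraints

Let $\Omega=K=\mathbb R^{n_0}\times\mathcal S^\ell_+$, where $\mathcal S^\ell_+$ is the cone of positive semidefinite $\ell\times\ell$ matrices. Near each of its points, a semidefinite cone is diffeomorphic to a set of this form [2, Example 3.140]. Let $M(v)$ denote the matrix component of $v$, and let $M|_J$ be the restriction of the quadratic form $M$ to a subspace $J$. For a linear mapping $A$, put

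$$E:=\bigcap_{v\in L}\ker M(v),\qquad W:=\{M(v)|_E\mid v\in\ker A\}.$$

Here Condition 2 leaves only two possibilities.

**Theorem 4** *Let $A$ be surjective, $AK\ne\mathbb R^m$, and $L\ne\{0\}$. Then $(\Omega,A)$ is conclusive if and only if $L$ is thin and one of the following holds:*

*a) $\ker A=S$;*

*b) $\{v\in\ker A\mid M(v)|_E=0\}=S$, and $W$ is the hyperplane orthogonal to a positive definite matrix on $E$.*

*Proof* By Theorem 3, we may assume that $L$ is thin and need only examine Condition 2. Put $T_J:=\{v\mid M(v)|_J\succeq0\}$, so that $T_\Omega(u)=T_{\ker M(u)}$.

For a sequence as in (7), the kernels of $M(u^k)$ converge along a subsequence to a subspace $J\subset E$, and the tangent cones converge to $T_J$. Conversely, every $J\subset E$ arises from the points $tv+t^2(0,P_{E\cap J^\perp})$, where $v\in L\setminus\{0\}$ and $P$ denotes an orthogonal projector. Thus $\mathcal T=\{T_J\mid J\subset E\}$.

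Since $A$ is surjective, $AT_J=\mathbb R^m$ exactly when $\ker A$ meets $\operatorname{int}T_J$. Condition 2 therefore says that, for every subspace $J\subset E$,

$$\text{some }M\in W\text{ is positive definite on }J,\quad\text{or}\quad\ker A\cap T_J=S. \tag{21}$$

Clearly, a) implies (21). Under b), the second alternative holds for $J=E$. For $J\ne E$, the first holds with $M=P_J-sP_{E\cap J^\perp}$ and a suitable $s\ge0$.

Conversely, assume (21). As $AK\neq\mathbb R^m$, there is a nonzero $Y\succeq0$ orthogonal to $M(v)$ for all $v\in\ker A$. Its range lies in $E$, so the first alternative fails for $J=E$. Hence $\ker A\cap T_E=S$. This gives the first part of b), and it shows that $W$ contains no nonzero semidefinite form. If $W=\{0\}$, we obtain a).

Let $W\ne\{0\}$. Let $r$ be the largest dimension of a subspace on which some nonzero $M\in W$ is positive semidefinite. Then $1\le r<\dim E$. Such subspaces form a closed subset of the Grassmannian of $r$-dimensional subspaces of $E$, and this subset is open by (21). By connectedness and (21), every $r$-dimensional subspace carries a positive definite form from $W$. So all nonzero positive semidefinite matrices in $W^\perp$ have rank greater than $r$.

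For $J\subset E$ with $\dim J>r$, consider the compact convex set

$$\mathcal B_J:=\{Y\in W^\perp\mid Y\succeq0,\ \operatorname{im}Y\subset J,\ \operatorname{tr}Y=1\}.$$

By maximality of $r$ and separation, it contains a matrix with range $J$. Its relative boundary therefore consists of its elements of rank less than $\dim J$. If $\dim J=r+1$, this boundary is empty, and $\mathcal B_J$ is a single point. In particular, b) holds if $\dim E=r+1$.

Otherwise, take $J\subset E$ with $\dim J=r+2$. The mapping $Y\mapsto\operatorname{im}Y$ is a continuous bijection from the relative boundary of $\mathcal B_J$ onto the space of hyperplanes in $J$. By compactness, a sphere would then be homeomorphic to the real projective space of dimension $r+1\ge2$. This is impossible, since the latter has fundamental group $\mathbb Z/2\mathbb Z$. □
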